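# StickRace: A Racing Approach to Algorithm Configuration with Optimal Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider algorithm configuration (AC) by racing: several configurations are started on a problem instance, all are stopped when the first one finishes, and only the name of the winner is observed. We determine what this feedback can guarantee about runtime when the $k$ available cores may be shared unequally. Let $W$ be the duration of a race divided by the runtime of a fixed configuration on the same instance. Our configurator, StickRace, ensures that the geometric mean of $\max\{W,c\}$ is at most
$$(1+\epsilon)\max\{1,\;c+1/k\},$$
simultaneously for all $n$ configurations and all $c\ge0$. This holds on every stretch of $\tilde O(n/\epsilon^3)$ instances, even if they are adversarial and runtimes are unbounded or infinite. No clock, timeout or Condorcet winner is needed. The function $\max\{1,c+1/k\}$ cannot be improved for any $c$ or $k$, even when instances come from a known distribution. For $k=1$, the number of races is also optimal up to logarithmic factors. An offline variant needs only $\tilde O(1/\epsilon^2)$ distinct instances.

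## 1 Introduction

Solvers for hard problems expose many parameters, and their runtime can change by orders of magnitude from one setting to another. Algorithm configuration (AC) automates the choice of these parameters (Schede et al. 2022). A common way to keep this affordable is to race several configurations on an instance and stop the slow ones early, as in GGA (Ansótegui, Sellmann, and Tierney 2009).

Configurators with runtime guarantees, starting with that of Kleinberg, Leyton-Brown, and Lucier (2017), work differently. They time many separate runs under a cap, and their guarantee excuses a fraction of the instances. AC-Band (Brandt et al. 2023) brought racing into this theory. It runs $k$ configurations in parallel, counts who finishes first, and uses much less CPU time in experiments. Its authors ask whether such a method can have a worst-case runtime guarantee, and whether guarantees are possible with few instances.

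Counting wins cannot give a runtime guarantee. The analysis of AC-Band requires a configuration that is nearly best in every group containing it, and there may be none. If there is one, it can be arbitrarily slow. Suppose $\theta$ takes time $1$ on two thirds of the instances and a huge time $\Lambda$ on the rest, while $\theta'$ always takes time $2$. Then $\theta$ wins two thirds of the races, however large $\Lambda$ is.

We show that the name of the winner does suffice once configurations may run at unequal speeds. Our configurator, StickRace, solves each instance by a single race. For $k=1$, where the duration of a race is its CPU time, it achieves the following against every configuration, up to an arbitrarily small error and with all exploration charged.

- It is no slower in geometric mean.
- It loses only a factor $2$ in geometric mean if it gets no credit for the instances on which it is faster.
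- It is more than $c$ times slower on only an $O(1/c)$ fraction of the instances.

With $k$ cores, the factor $2$ becomes $1+1/k$. These constants do not depend on the number $n$ of configurations, whereas sharing the cores equally among all configurations can lose a factor $n/k$. The first two statements are points on the curve $\max\{1,c+1/k\}$, all of which we show to be optimal. StickRace also comes within a factor $e$ of the best fixed way of sharing the cores, and improving this factor is NP-hard.

The method rests on two observations. First, a stick-breaking process yields a random race whose distribution is unchanged when one more random configuration is inserted. Second, if challengers are added by a Poisson process, the name of the winner gives unbiased estimates of the *margins* by which all configurations would have beaten the race.

## 2 Related Work

**Theoretical guarantees in AC.** Kleinberg, Leyton-Brown, and Lucier (2017), Weisz, György, and Szepesvári (2019) and Weisz et al. (2020) find one configuration with nearly optimal capped mean runtime. Graham, Leyton-Brown, and Roughgarden (2023) optimize a bounded utility instead. These methods measure runtimes on i.i.d. instances. Our guarantee is formally incomparable to theirs, since it concerns a race and compares runtimes instance by instance without a cap.

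**Algorithm portfolios.** Sharing a processor among algorithms goes back to Levin (1973) and Huberman, Lukose, and Hogg (1997). Sayag, Fine, and Mansour (2006) learn fixed shares from data, and Gagliolo and Schmidhuber (2008) choose among time allocators with a bandit algorithm. Streeter and Golovin (2008) learn schedules online within a factor $4$ of the best total time, using observed and bounded runtimes. When all runtimes are $1$ or $\infty$, finding the shares with the best geometric mean is the minimum entropy set cover problem. Its offline approximability was settled by Cardinal, Fiorini, and Joret (2008), and our factor $e$ matches theirs.

**Bandit and voting methods.** Von Neumann winners (Dudík et al. 2015) and stable lotteries (Cheng et al. 2020) exist without a Condorcet winner. They bound how often a random choice is beaten, but not by how much. Falck and Orton (2022), Bhaskara et al. (2023) and Guan (2026) study learners that receive the best of several bounded losses. Cesa-Bianchi and Papini (2026) study winner feedback under a Plackett–Luce choice rule.

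**Techniques we build on.** The perturbation argument that opens Section 4 is modeled on the competitive optimality of logarithmic investment (Bell and Cover 1980). Playing a fixed point of a learned mixture of deviations is the standard route to low swap regret (Blum and Mansour 2007; Gordon, Greenwald, and Marks 2008). The distributional identity of stick-breaking is due to Sethuraman (1994), and our weight update is fixed share (Herbster and Warmuth 1998).

## 3 Problem Formulation

Let $\Theta$ be a set of $n$ configurations, and let $k\le n$ be the number of cores. An infinite space can be handled as in AC-Band: a sample of $n=\lceil\ln(1/\delta)/\alpha\rceil$ configurations meets any fixed set of proportion $\alpha$ with probability at least $1-\delta$.

In round $t$, an instance arrives with runtimes $T_t(\theta)\in(0,\infty]$, at least one of which is finite. Random seeds count as part of the instance. The instance may depend arbitrarily on earlier rounds, but not on the configurator's random choices in round $t$. We assume nothing else.

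**Algorithm Configurator.** A *race* is a vector of speeds $s\in[0,1]^\Theta$ with $\sum_\theta s_\theta\le k$. Configuration $\theta$ receives the fraction $s_\theta$ of one core, and switching between runs is free. The race lasts
$$T_t(s)=\min_{\theta}\,T_t(\theta)/s_\theta .$$
The minimizer is the *winner*, with ties broken by a fixed order on $\Theta$. In each round, the configurator chooses a race $s_t$ and observes only its winner.

The parallel runs of AC-Band are the races with $s\in\{0,1\}^\Theta$. Fractional speeds are indispensable here. If each instance is solvable by just one of $k+1$ configurations, chosen at random, every race in $\{0,1\}^\Theta$ has a positive probability of never ending.

**Slowdown Profile.** The *slowdown* against $\theta$ is $W_t(\theta)=T_t(s_t)/T_t(\theta)$. For a window $J$ of consecutive rounds, write $\bar{\mathbb E}[X]=|J|^{-1}\sum_{t\in J}\mathbb E[X_t]$, and define $\bar{\mathbb P}$ accordingly. The *slowdown profile* is
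$$\Gamma_\theta(c)=\exp\big(\bar{\mathbb E}\,\ln\max\{W(\theta),c\}\big),\qquad c\ge0 .$$
We define $W_t(s)$ and $\Gamma_s(c)$ in the same way for a fixed race $s$.

The value $\Gamma_\theta(0)$ is the geometric mean of runtime ratios, a usual summary in solver benchmarks. The value $\Gamma_\theta(1)$ does not let gains on some instances offset losses on others. Larger $c$ isolates severe losses. Throughout, $\ln^+x=\max\{\ln x,0\}$.

## 4 StickRace Algorithm

Suppose first that the instances follow a known distribution and that $s$ minimizes $\mathbb E\ln T(s)$. Consider the deviation that slows all runs by a factor $1-v$ and gives $\theta$ the speed $kv$, where $0<v\le1/k$. It cannot improve on $s$, so
$$\mathbb E\ln\max\{1-v,\;kv\,W(\theta)\}\le0 .$$
With $c=(1-v)/(kv)$, this reads $\Gamma_\theta(c)\le c+1/k$.

In our setting there is no distribution, the objective is not convex in $s$, and its values are never observed. StickRace therefore learns weights on the deviations and builds a race that their mixture cannot improve.

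We describe a deviation by a pair $(\theta,y)$, where $v(y)=y/(1+y)$. For $\epsilon\in(0,1]$, set
$$\gamma=\frac{\epsilon}{10},\qquad L=\ln\frac{n}{\gamma^2},\qquad f=\frac\gamma n,\qquad \bar y=\frac1{k-1+\gamma}.$$
Let $\mathcal Y=\{\bar ye^{-j\gamma}:j=0,1,\dots\}\cap[f,\bar y]$ and $N=n|\mathcal Y|$.

**Building a Race.** Algorithm 1 breaks a unit stick into pieces, each of which is a *bid* for one configuration. Speeds are proportional to the largest bids. The floor $f$ ensures that every race ends. It also means that sampling can stop once less than $f$ of the stick remains.

> **Algorithm 1: BuildRace$(\lambda,\Pi)$**
>
> **Input:** a distribution $\lambda$ on $\Theta\times\mathcal Y$ and a finite set $\Pi\subset\Theta\times[f,\bar y]$ of challengers
>
> 1. Draw $(\theta_1,y_1),(\theta_2,y_2),\dots$ independently from $\lambda$. Piece $j$ bids $v(y_j)\prod_{l<j}(1-v(y_l))$ for $\theta_j$.
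> 2. Let $p_\theta$ be the maximum of $f$ and all these bids for $\theta$.
> 3. Let $b_\theta$ be the maximum of $p_\theta$ and all $u$ with $(\theta,u)\in\Pi$.
> 4. Let $Z=1+\gamma+\sum_{(\theta,u)\in\Pi}u$.
>
> **Output:** the race $s=kb/Z$

A challenger $(\theta,u)$ *succeeds* if $\theta$ wins the race and $b_\theta=u$.

**StickRace.** In each round of Algorithm 2, every deviation pays a fixed price $\beta(y)=\ln(1+y)/v(y)$. It earns a reward if its configuration succeeds as a challenger with a bid of at most $y$. A win at a lower speed shows a larger margin and so rewards more deviations. Slow challengers are cheap, and many of them take part in the same race.

> **Algorithm 2: StickRace**
>
> **Initialization:** $\kappa=\gamma/(nL^2)$, $\eta=\gamma\kappa/(8L)$, $\sigma=\gamma\eta/8$, and $w_1$ uniform on $\Theta\times\mathcal Y$
>
> For $t=1,2,\dots$:
>
> 1. Let $\lambda_t(\theta,y)$ be proportional to $w_t(\theta,y)/v(y)$.
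> 2. Draw a Poisson process $\Pi_t$ with intensity $\kappa\,du/(u\,v(u))$ on each set $\{\theta\}\times[f,\bar y]$.
> 3. Run BuildRace$(\lambda_t,\Pi_t)$ on instance $t$ and observe the winner.
> 4. If a challenger $(\theta,u)$ succeeds, set $A_t(\theta,y)=v(u)/(\kappa v(y))$ for all $y\ge u$. All other entries of $A_t$ are $0$.
> 5. With $g_t(\theta,y)=A_t(\theta,y)-\beta(y)$, set
> $$w_{t+1}=(1-\sigma)\frac{w_t\,e^{\eta g_t}}{\langle w_t,e^{\eta g_t}\rangle}+\frac\sigma N .$$

The bookkeeping takes $\tilde O(n/\epsilon)$ expected operations per round, where $\tilde O$ hides powers of $L$.

## 5 Theoretical Guarantees

Our main result is proved in Appendix C.

**Theorem 5.1.** *Let $B_0=\lceil2\ln(N/\sigma)/(\gamma\eta)\rceil=O(nL^4/\epsilon^3)$. For every sequence of instances and every window of at least $B_0$ rounds, StickRace satisfies the following.*

*(a) For all $\theta\in\Theta$ and all $c\ge0$,*
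$$\Gamma_\theta(c)\le(1+\epsilon)\max\{1,\;c+1/k\}.$$

*(b) For all $\theta\in\Theta$ and all $c\ge3$,*
$$\bar{\mathbb P}\big(W(\theta)>c\big)\le\frac{5/k+\epsilon}{c},\qquad \bar{\mathbb E}\,W(\theta)\le4+\frac{5L}k .$$

*(c) For every fixed race $s$, $\;\Gamma_s(0)\le\Gamma_s(1)\le(1+\epsilon)\,e$.*

Part (b) gives a worst-case bound on the overall runtime. If some configuration solves every instance within time $\tau$, then $B\ge B_0$ rounds take at most $(4k+5L)B\tau$ CPU time in expectation. The configurator does not need to know $\tau$, and all other configurations may run forever.

For $k=1$, part (a) has a distributional reading. A standard logistic variable $X$ satisfies $\mathbb E\max\{X,\ln c\}=\ln(c+1)$. So, up to the error $\epsilon$, the logarithm of the slowdown is dominated by the logistic law in the increasing convex order.

The next result, proved in Appendix D, shows in which respects Theorem 5.1 is optimal. Here the window consists of the first $B$ rounds.

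**Theorem 5.2.**

*(a) For all $k\ge1$, $c\ge0$ and $\xi>0$, there are $n$ and a distribution of i.i.d. instances on which every configurator, for every $B$, has*
$$\max_\theta\Gamma_\theta(c)\ge\max\{1,\;c+1/k\}-\xi .$$
*This holds even if the configurator knows the distribution.*

*(b) Let $k=1$, $n\ge2$ and $\epsilon\le1/40$. A configurator that guarantees $\max_\theta\Gamma_\theta(0)\le1+\epsilon$ for all i.i.d. instances needs $B\ge n/(16000\,\epsilon^3)$. This holds even if it also observes the duration of each race.*

*(c) Let $k=1$ and $\xi\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no configurator guarantees $\sup_s\Gamma_s(0)\le e^{1-\xi}$ with a number of rounds and an amount of computation polynomial in $n$.*

Together, the two parts (a) show that winner feedback on adversarial instances allows the same worst-case profile as complete knowledge of a fixed distribution.

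In offline AC, training is separate from deployment, and an instance may be raced several times. The output is then a distribution over races. Its profile is defined as above, using a random race from this distribution and a fresh instance.

**Theorem 5.3.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an offline configurator that draws $m=O(L^2\ln(2N/\delta)/\epsilon^2)$ i.i.d. instances, observes the winners of $nm$ races, and with probability at least $1-\delta$ returns a distribution over races with*
$$\Gamma_\theta(c)\le(1+\epsilon)\max\{1,\;c+1/k\}\qquad\text{for all }\theta\in\Theta,\ c\ge0 .$$
*For $k=1$, $n\ge2$, $\epsilon\le1/40$ and $\delta\le1/4$, any configurator with this feedback and guarantee needs $\Omega(n/\epsilon^2)$ races.*

The number of distinct instances thus grows only polylogarithmically with the number of configurations.

## 6 Conclusion

We determined the best worst-case slowdown profile of a racing configurator and showed that it can be attained from the names of the winners alone. The guarantee needs no assumption on the runtimes and sets no instances aside.

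Several questions remain. We proved the number of races to be nearly optimal only for $k=1$, and more cores might allow a better dependence on $\epsilon$. Our model also ignores the cost of keeping many runs suspended. Finally, we have not evaluated StickRace experimentally, and its constants would need tuning for practical use.

## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ k$ | Numbers of configurations and cores |
| $T,\ W,\ \Gamma$ | Runtime, slowdown, slowdown profile |
| $\gamma,\ L$ | $\epsilon/10$ and $\ln(n/\gamma^2)$ |
| $f,\ \bar y$ | Smallest and largest challenger bid |
| $\mathcal Y,\ N$ | Grid in $[f,\bar y]$ and number of deviations |
| $v(y),\ \beta(y)$ | $y/(1+y)$ and $\ln(1+y)/v(y)$ |
| $p,\ b,\ Z$ | Bids without and with challengers, and the normalizer |
| $M,\ \rho(\theta)$ | $\max_\theta b_\theta/T(\theta)$ and $1/(M\,T(\theta))$ |
| $\kappa,\ \eta,\ \sigma$ | Challenger rate, learning rate, mixing rate |

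We use the following consequences of $\gamma\le1/10$ without comment:
$$L\ge4,\qquad f<\frac1k\le\bar y\le\frac1\gamma,\qquad \ln\frac{\bar y}f\le L,\qquad \beta(y)\le1+\ln(1+y)\le L\quad(0<y\le\bar y).$$

## Appendix B: Analysis of a Single Race

Fix an instance and a distribution $\lambda$, and drop the index $t$.

### B.1 Stick-Breaking

**Lemma B.1.** *Algorithm 1 returns a race. Moreover, $W(\theta)=Z\rho(\theta)/k$ and $\rho(\theta)\le1/f$ for all $\theta$.*

*Proof.* The pieces have total length at most $1$, and $nf=\gamma$. Hence $\sum_\theta b_\theta\le Z$, and the speeds sum to at most $k$. The floor and every piece are at most $1/k$, because $v(\bar y)=1/(k+\gamma)$. A challenger bid $u$ satisfies $u/Z\le v(u)\le1/k$. So no speed exceeds $1$.

The race lasts $Z/(kM)$, which gives the formula for $W(\theta)$. Finally, $M\ge f/T(\theta)$ gives $\rho(\theta)\le1/f$. ∎

**Lemma B.2.** *For any fixed or random set of challengers,*
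$$\sum_{\theta,y}\lambda(\theta,y)\Big(\mathbb E\ln^+\!\big(y\rho(\theta)\big)-\ln(1+y)\Big)\le0 .$$

*Proof.* Challengers can only decrease $\rho$, so assume there are none. Draw one more pair $(\theta_0,y_0)$ from $\lambda$, independently of the others. Put it in front of the sequence in Algorithm 1, and let $M'$ be the resulting value of $M$.

Then $M'$ and $M$ have the same distribution. Both lie between $f/\min_\theta T(\theta)$ and $1/\min_\theta T(\theta)$, so their logarithms are bounded and $\mathbb E\ln(M'/M)=0$.

The new piece bids $y_0/(1+y_0)$, every old piece is divided by $1+y_0$, and the floor is unchanged. Therefore
$$M'\ge\frac{\max\{M,\;y_0/T(\theta_0)\}}{1+y_0}=M\,\frac{\max\{1,\;y_0\rho(\theta_0)\}}{1+y_0}.$$
Take logarithms and expectations, using that $(\theta_0,y_0)$ is independent of $M$. ∎

### B.2 Challengers

Now let $\Pi$ be the Poisson process of Algorithm 2, with intensity measure $\mu$. We use two standard facts (Last and Penrose 2017, Theorems 4.1 and 20.4).

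- **Mecke equation.** For measurable $h\ge0$, we have $\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\int\mathbb E\,h(x,\Pi\cup\{x\})\,\mu(dx)$.
- **Harris inequality.** If $F$ is an increasing and $G$ a decreasing square-integrable function of $\Pi$, then $\mathbb E[FG]\le\mathbb E[F]\,\mathbb E[G]$.

**Lemma B.3.** *For all $(\theta,y)\in\Theta\times\mathcal Y$, we have $0\le A(\theta,y)\le1/\kappa$ and*
$$\mathbb E\,A(\theta,y)=\frac{\mathbb E\ln^+(y\rho(\theta))}{v(y)} .$$

*Proof.* The bounds hold because $v$ is increasing. Almost surely the challenger bids are distinct, so at most one challenger succeeds.

Condition on $p$, and add a point $(\theta,u)$ to $\Pi$. Let $M$ and $\rho$ refer to the bids before this addition. If $u/T(\theta)>M$, the new challenger succeeds. If $u/T(\theta)<M$, it fails, because $\theta$ either loses or wins with a larger bid. Equality holds for at most one $u$. The Mecke equation thus gives
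$$\mathbb E\,A(\theta,y)=\int_f^y\frac{v(u)}{\kappa v(y)}\,\mathbb P\big(u\rho(\theta)>1\big)\,\frac{\kappa\,du}{u\,v(u)}=\frac1{v(y)}\,\mathbb E\int_f^y\mathbf 1\{u\rho(\theta)>1\}\,\frac{du}u .$$
Since $\rho(\theta)\le1/f$, the last integral equals $\ln^+(y\rho(\theta))$. ∎

Challengers can hide one another's wins. This causes no bias, because $\rho$ refers to the race that is actually run, challengers included.

**Lemma B.4.** *We have $\mathbb E\ln Z\le2\gamma$, $\;\mathbb EZ\le6/5$ and $(\mathbb EZ-1)/\bar y\le2k\gamma$. Moreover, if $Z'$ is an independent copy of $Z$, then for all $y>0$ and all $\theta$,*
$$\mathbb E\ln^+\!\big(yZ\rho(\theta)\big)\le\mathbb E\ln^+\!\big(yZ'\rho(\theta)\big),\qquad \mathbb E[Z\rho(\theta)]\le\mathbb E[Z]\,\mathbb E[\rho(\theta)].$$

*Proof.* Since $Z\le(1+\gamma)\prod_{(\theta,u)\in\Pi}(1+u)$,
$$\mathbb E\ln Z\le\gamma+n\kappa\int_f^{\bar y}\beta(u)\,\frac{du}u\le\gamma+n\kappa L^2=2\gamma .$$
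Next,
$$\mathbb EZ-1=\gamma+n\kappa\int_f^{\bar y}\frac{1+u}u\,du\le\gamma+\frac\gamma L+\frac{\gamma\bar y}{L^2}.$$
The second and third bounds follow from $\gamma\bar y\le1$ and $1/\bar y\le k$.

Given $p$, the variable $Z$ increases with $\Pi$ and $\rho(\theta)$ decreases. The Harris inequality gives the last claim. For the remaining one, write
$$\ln^+\!\big(yZ\rho(\theta)\big)=\int_{-\infty}^{\infty}\mathbf 1\{Z>e^a\}\,\mathbf 1\{y\rho(\theta)>e^{-a}\}\,da$$
and apply the Harris inequality for each $a$. ∎

## Appendix C: Guarantees for StickRace

### C.1 Online Guarantee

Fix a window $J$ of $B\ge B_0$ rounds, and let $H_\theta(y)=\bar{\mathbb E}\ln^+(y\rho(\theta))$.

**Lemma C.1.** *For all $\theta$ and all $y\in[0,\bar y]$,*
$$H_\theta(y)\le\ln(1+y)+3\gamma\,v(y)\le(1+3\gamma)\,y .$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past and instance $t$. Since $w_t$ is proportional to $\lambda_tv$, Lemmas B.2 and B.3 give
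$$\mathbb E_t\langle w_t,g_t\rangle\le0. \tag{1}$$
In particular, $\mathbb E_t\langle w_t,A_t\rangle\le\langle w_t,\beta\rangle\le L$. As $g_t^2\le A_t^2+\beta^2\le A_t/\kappa+L^2$ and $\kappa\le1/L$, we obtain
$$\mathbb E_t\langle w_t,g_t^2\rangle\le2L/\kappa. \tag{2}$$

We have $\eta g_t\le\eta/\kappa\le1$, and $e^x\le1+x+x^2$ for $x\le1$. So for every $j=(\theta,y)\in\Theta\times\mathcal Y$,
$$\ln w_{t+1}(j)-\ln w_t(j)\ge-2\sigma+\eta g_t(j)-\eta\langle w_t,g_t\rangle-\eta^2\langle w_t,g_t^2\rangle .$$
All weights lie in $[\sigma/N,1]$. Summing over $J$ and using (1) and (2) gives
$$\bar{\mathbb E}\,g(j)\le\frac{\ln(N/\sigma)}{\eta B}+\frac{2\sigma}\eta+\frac{2\eta L}\kappa\le\frac\gamma2+\frac\gamma4+\frac\gamma4=\gamma .$$
By Lemma B.3, this says that $H_\theta(y)\le\ln(1+y)+\gamma v(y)$ for $y\in\mathcal Y$.

For general $y\in[f,\bar y]$, choose $y'\in\mathcal Y$ with $y\le y'\le e^\gamma y$. Then
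$$H_\theta(y)\le H_\theta(y'),\qquad \ln(1+y')\le\ln(1+y)+(e^\gamma-1)v(y),\qquad v(y')\le e^\gamma v(y).$$
The claim follows because $e^\gamma-1+\gamma e^\gamma\le3\gamma$. For $y<f$, Lemma B.1 gives $H_\theta(y)=0$. ∎

*Proof of Theorem 5.1.*

**Part (a).** Let $c_0=1/(k\bar y)=1-(1-\gamma)/k$. For $c\ge c_0$, put $y=1/(kc)\le\bar y$. By Lemma B.1,
$$\ln\max\{W(\theta),c\}=\ln c+\ln^+\!\big(yZ\rho(\theta)\big)\le\ln c+\ln Z+\ln^+\!\big(y\rho(\theta)\big).$$
Lemmas B.4 and C.1 give $\ln\Gamma_\theta(c)\le\ln(c+1/k)+5\gamma$. For $c<c_0$, monotonicity gives
$$\ln\Gamma_\theta(c)\le\ln\Gamma_\theta(c_0)\le\ln(1+\gamma/k)+5\gamma\le6\gamma .$$
Finally, $e^{6\gamma}\le1+\epsilon$.

**Part (b).** For $y\le\bar y$ and $z\ge1$, Lemma C.1 gives
$$H_\theta(yz)\le H_\theta(\min\{yz,\bar y\})+\ln^+(yz/\bar y)\le1.3\,yz+\frac y{\bar y}(z-1).$$
The conditional distribution of $Z$ is the same in every round. Hence, by Lemma B.4,
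$$\bar{\mathbb E}\ln^+\!\big(yZ\rho(\theta)\big)\le\mathbb E\,H_\theta(yZ')\le y\,(1.56+2k\gamma).$$
Take $y=e/(kc)$, which is at most $\bar y$ for $c\ge3$. If $W(\theta)>c$, then $\ln^+(yZ\rho(\theta))>1$. Markov's inequality yields
$$\bar{\mathbb P}\big(W(\theta)>c\big)\le\frac{e\,(1.56/k+2\gamma)}c\le\frac{5/k+\epsilon}c .$$

Similarly, $\bar{\mathbb P}(\rho(\theta)>x)\le H_\theta(e/x)\le1.3e/x$ for $x\ge ek$. Since $\rho(\theta)\le1/f$, integration gives $\bar{\mathbb E}\rho(\theta)\le ek+1.3eL$. By Lemma B.4,
$$\bar{\mathbb E}\,W(\theta)\le\frac{6}{5k}\,(ek+1.3eL)\le4+\frac{5L}k .$$

**Part (c).** We have $W(s)=\max_\theta s_\theta W(\theta)=Z\max_\theta(s_\theta/k)\rho(\theta)$, and each $s_\theta/k$ is at most $\bar y$. Therefore
$$\ln\Gamma_s(1)\le\bar{\mathbb E}\ln Z+\sum_\theta H_\theta(s_\theta/k)\le2\gamma+(1+3\gamma)\sum_\theta\frac{s_\theta}k\le1+5\gamma .$$
This gives $\Gamma_s(1)\le(1+\epsilon)e$. ∎

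### C.2 Few Instances

*Proof of the upper bound in Theorem 5.3.* Let $\ell=\ln((N+1)/\delta)$ and $m=\lceil8L^2\ell/\gamma^2\rceil$. Start with $w_1$ uniform on $\Theta\times\mathcal Y$. For $t=1,\dots,m$, do the following.

1. Draw an instance, and draw bids $p_t$ by lines 1–2 of Algorithm 1 with $\lambda=w_t$.
2. For each $\theta$, run a race with these bids and the single challenger $(\theta,u)$, where $\ln u$ is uniform on $[\ln f,\ln\bar y]$. Set
$$\hat G_t(\theta,y)=\ln(\bar y/f)\cdot\mathbf 1\{\text{the challenger succeeds and }u\le y\}-\ln(1+y).$$
3. Let $w_{t+1}$ be proportional to $w_t\exp(\eta'\hat G_t)$, where $\eta'=L^{-1}\sqrt{2\ln N/m}$.

Return the uniform distribution over the $m$ races $kp_t/(1+\gamma)$.

Let $\rho_t$ be computed from $p_t$ without challengers. The challenger $(\theta,u)$ succeeds if $u\rho_t(\theta)>1$ and fails if $u\rho_t(\theta)<1$. So, given the past and $p_t$, the mean of $\hat G_t(\theta,y)$ is
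$$G_t(\theta,y)=\mathbb E\ln^+\!\big(y\rho_t(\theta)\big)-\ln(1+y),$$
where the expectation is over a fresh instance. Given only the past, $\langle w_t,\hat G_t\rangle$ has mean at most $0$ by Lemma B.2.

Each of these $N+1$ variables lies conditionally in an interval of length $L$. Put $D=L\sqrt{m\ell/2}$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\sum_t\langle w_t,\hat G_t\rangle\le D\qquad\text{and}\qquad\sum_tG_t(j)\le\sum_t\hat G_t(j)+D\quad\text{for all }j .$$
For gains in $[-L,L]$, exponential weights satisfy (Cesa-Bianchi and Lugosi 2006, Theorem 2.2)
$$\sum_t\hat G_t(j)\le\sum_t\langle w_t,\hat G_t\rangle+L\sqrt{2m\ln N}.$$
The last term is at most $2D$, so $m^{-1}\sum_tG_t(j)\le4D/m\le\gamma$.

Rounding $y$ up to the grid shows that the output satisfies $\mathbb E\ln^+(y\rho(\theta))\le\ln(1+y)+2\gamma$ for all $y\le\bar y$. The proof of Theorem 5.1(a) now applies with $Z=1+\gamma$. ∎

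## Appendix D: Lower Bounds

### D.1 The Profile

*Proof of Theorem 5.2(a).* If all runtimes equal $1$, then $W(\theta)\ge1$. This settles the case $c+1/k\le1$.

Otherwise $c>0$, and we take independent exponential runtimes with mean $1$. Fix a race $s$ and a configuration $\theta$. The first finishing time of the other configurations is exponential with rate at most $k$, and it is independent of $T(\theta)$. Thus
$$\mathbb P\big(W(\theta)>x\big)\ge\frac{\mathbf 1\{s_\theta<1/x\}}{1+kx}.$$
At most $kx$ configurations have $s_\theta\ge1/x$. Each race is chosen independently of the current instance, so
$$\frac1n\sum_\theta\ln\frac{\Gamma_\theta(c)}c=\frac1n\sum_\theta\int_c^\infty\bar{\mathbb P}\big(W(\theta)>x\big)\frac{dx}x\ge\int_c^\infty\frac{\max\{0,\,1-kx/n\}}{x(1+kx)}\,dx .$$
As $n\to\infty$, the right side increases to $\ln(1+1/(kc))$. ∎

### D.2 The Number of Races

Let $k=1$ and $\Delta=10\epsilon\le1/4$. As in the revealing action game (Cesa-Bianchi and Lugosi 2006, Chapter 6), we make every informative race costly.

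All runtimes are independent and equal to $1$ or $3/2$. Under $P_0$, each equals $1$ with probability $1/2$. Under $P_\theta$, this probability is raised to $1/2+\Delta$ for $\theta$ alone.

Call a race *led by $\theta$* if $s_\theta>3/5$, and *open* if it has no leader. A leader always wins, so only the winners of open races carry information. Open races last at least $5/3$. Let $I$ be their expected number under $P_0$.

**Lemma D.1.** *Let $X_\theta\ge0$ be functions of the configurator's random choices and observed winners, with $\sum_\theta X_\theta\le1$. Even if instances are reused,*
$$\frac1n\sum_\theta\mathbb E_\theta X_\theta\le\frac1n+\sqrt{3\Delta^2I/n}.$$

*Proof.* After each open race, go through the configurations in order of decreasing speed, breaking ties by the fixed order. Reveal their runtimes up to and including the first one equal to $1$, or all of them if there is none. This determines the winner.

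Under $P_0$, unrevealed runtimes remain independent fair coins. So each open race reveals at most two new runtimes in expectation. The Kullback–Leibler divergence from a fair coin to one with bias $1/2+\Delta$ is $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$. By the chain rule, the laws of the enlarged observations satisfy
$$\sum_\theta\mathrm{KL}(P_0\,\|\,P_\theta)\le6\Delta^2I .$$
Pinsker's inequality gives $\mathbb E_\theta X_\theta\le\mathbb E_0X_\theta+\sqrt{\mathrm{KL}(P_0\|P_\theta)/2}$. Average over $\theta$ and use the concavity of the square root. ∎

For $n\ge2$, it follows that
$$\mathbb E_\theta X_\theta\ge\tfrac34\ \text{ for all }\theta\quad\Longrightarrow\quad I\ge\frac n{48\Delta^2}=\frac n{4800\,\epsilon^2}. \tag{3}$$

*Proof of Theorem 5.2(b).* Under $P_\theta$, a race led by $\theta$ has $\mathbb E\ln W(\theta)\ge0$. Every other race has $\mathbb E\ln W(\theta)\ge\Delta\ln(3/2)\ge4\epsilon$. Let $X_\theta$ be the fraction of races led by $\theta$. The guarantee forces $\mathbb E_\theta X_\theta\ge3/4$, so (3) applies.

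Under $P_0$, a race with a leader has $\mathbb E\ln W(\theta)\ge0$. An open race has
$$\mathbb E\ln W(\theta)\ge\ln\tfrac53-\tfrac12\ln\tfrac32\ge0.3 .$$
The guarantee forces $0.3\,I\le\epsilon B$. Together with (3), this gives $B\ge n/(16000\,\epsilon^3)$.

If durations are also observed, multiply all runtimes of instance $t$ by $e^{U_t}$, where the $U_t$ are independent and uniform on $[0,K]$. Winners and slowdowns do not change. Given the race and the unscaled runtimes, the log-duration is within total variation distance $1/K$ of $U_t-\ln\max_\theta s_\theta$. A configurator can sample the latter itself. So a configurator that sees only winners can simulate the given one up to total variation distance $B/K$. This changes $\mathbb E_\theta X_\theta$ by at most $B/K$ and $I$ by at most $B^2/K$. Letting $K\to\infty$ gives the same bound. ∎

*Proof of the lower bound in Theorem 5.3.* Under $P_\theta$, an output with $\Gamma_\theta(0)\le1+\epsilon$ must put mass at least $3/4$ on races led by $\theta$. Let $X_\theta$ indicate that the output does so. These events are disjoint and $\mathbb E_\theta X_\theta\ge1-\delta\ge3/4$, so (3) applies. ∎

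### D.3 The Factor $e$

In minimum entropy set cover, each element of a finite universe must be assigned to one of $n$ given sets that contains it. If $q_\theta$ is the fraction assigned to set $\theta$, the goal is to minimize $h(q)=\sum_\theta q_\theta\ln(1/q_\theta)$. Let $h^*$ be the optimum. Cardinal, Fiorini, and Joret (2008) show that, for every fixed $a\in(0,1)$, it is NP-hard to find an assignment with $h(q)\le h^*+a$.

*Proof of Theorem 5.2(c).* Take the sets as configurations and uniformly random elements as instances. The runtime is $1$ if the set contains the element and $\infty$ otherwise.

A race $s$ that ends on every element assigns each element to its winner. By Gibbs' inequality, the resulting fractions $q$ satisfy
$$\mathbb E\ln T(s)=\sum_\theta q_\theta\ln(1/s_\theta)\ge h(q)\ge h^* .$$
Conversely, using the fractions of an optimal assignment as speeds gives a race $s^*$ with $\mathbb E\ln T(s^*)\le h^*$.

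Simulate a configurator that guarantees $\Gamma_{s^*}(0)\le e^{1-\xi}$, and pick one of its races uniformly at random. The corresponding assignment has $\mathbb E[h(q)-h^*]\le1-\xi$. By Markov's inequality, $h(q)\le h^*+1-\xi/2$ with probability at least $\xi/2$. Repeating $O(1/\xi)$ times and keeping the best assignment solves an NP-hard problem in randomized polynomial time. ∎
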